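\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,cite}

\newcommand{\cD}{{\cal D}}
\newcommand{\cX}{{\cal X}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bd}{{\bf d}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfP}{\mathsf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf On the Residual Bound for the Inexact Running \\
Krasnosel'ski\u{\i}-Mann Method: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Dall'Anese, Simonetto, and
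Bernstein that bounds the cumulative fixed-point residual of the
Krasnosel'ski\u{\i}-Mann method when: (i) the map changes from step to step;
and (ii) it is evaluated with an error. The motion of the fixed point and the
evaluation error are merged into one disturbance, and the theorem follows by
squaring the two sides of one equation. The argument needs no auxiliary result
and gives a slightly smaller remainder than the original one. Retaining a
discarded square yields a bound that a scalar example attains with equality.
\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec:introduction}

Many algorithms of convex optimization are instances of the
Krasnosel'ski\u{\i}-Mann (KM) method~\cite{BC}. Let $\reals^m$ carry an inner
product $\langle \cdot, \cdot \rangle$ with induced norm $\|\cdot\|$, and let
$\cD \subseteq \reals^m$ be nonempty, closed, and convex. A map $\sfT$ defined
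on $\cD$ is called non-expansive when
$\|\sfT(\bx) - \sfT(\by)\| \leq \|\bx - \by\|$ for all $\bx, \by \in \cD$. The
KM method seeks a fixed point of $\sfT$ by iterating averages of $\sfT$ and
the identity $\sfI$, and its progress is measured by the residual
$\|\bx - \sfT(\bx)\|$. Rates are available for exact~\cite{CSV,Kwon} as well
as inexact~\cite{LFP,BCP} evaluations of a fixed map; see also~\cite{Ouyang}
for varying maps that share a fixed point.

In a \emph{running} implementation, each step $t$ comes with its own
non-expansive map $\sfT_t$ and its own $\alpha_t$-averaged map
$\sfF_t: \cD \rightarrow \cD$,
\begin{align}
\sfF_t = (1 - \alpha_t) \sfI + \alpha_t \sfT_t \, , \qquad
\alpha_t \in (0,1) \, ,
\label{eq:averaged}
\end{align}
and the fixed points move. Exact running iterations were analyzed
in~\cite{Simonetto}, and inexact ones in~\cite{BD} for contractions. The main
theorem of Dall'Anese, Simonetto, and Bernstein~\cite[Th.~1]{DSB} covers
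inexact averaged maps; a stochastic counterpart was later studied
in~\cite{BMCD}. If $e_{\sfT,t}$ bounds the evaluation error, $\sigma_t$ the
drift of the fixed point $\bx^{\star}_t$, and $M_t$ the range of the maps,
that theorem reads
\begin{align}
\sum_{t = 1}^T \alpha_t(1 - \alpha_t) \|\bx_t - \sfT_t(\bx_t)\|^2
\leq \|\bx_1 - \bx_1^{\star}\|^2 + \sum_{t = 1}^T r_t
\label{eq:original}
\end{align}
with $r_t := \alpha_t e_{\sfT,t} (4 M_t + \alpha_t e_{\sfT,t})
+ \sigma_t (4 M_t + \sigma_t)$.

The proof in~\cite{DSB} contains one perturbation analysis for each summand of
$r_t$. The squared tracking error is expanded a first time to remove the
drift, as in~\cite{Simonetto}, and a second time to remove the evaluation
error, as in~\cite[Lemma~6]{LFP}; each cross term then needs its own a priori
bound. Simply adding the two perturbations and expanding once in the same way
does not prove~\eqref{eq:original}, since it produces the larger remainder
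$r_t + 2 \alpha_t e_{\sfT,t} \sigma_t$.

This paper observes that the perturbations can be merged after all, provided
that their combination is \emph{subtracted from the new tracking error} before
squaring, instead of being added to the exact step. Its square then has the
favorable sign. What remains is one disturbance, one a priori bound, and one
use of the Cauchy-Schwarz inequality.

The proof in~\cite{DSB} is already elementary, and its telescoping of squared
distances is retained here. The individual tools are also known.
Non-expansiveness is used in its cocoercive form~\cite{BC}, as in Kwon's
treatment of the static, exact method~\cite[Lemma~3.2, Cor.~3.5]{Kwon}.
Expanding a square about the perturbed point is the device behind the
familiar inequality
$\|\ba + \bb\|^2 \leq \|\ba\|^2 + 2 \langle \bb, \ba + \bb \rangle$ (see,
e.g.,~\cite{Xu}). Time variation is absorbed into an error term
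in~\cite[Sec.~6]{LFP}, and drift and error enter through their sum in the
contractive analyses of~\cite{BD,DSB}. The contribution is the arrangement
that makes a single disturbance suffice for~\eqref{eq:original}, with no loss
in the constants.

\section{Inexact Running Algorithm}
\label{sec:inexact}

The setting is that of~\cite{DSB}. Fix a horizon $T$. For $t = 1, \ldots, T$,
let $\bx^{\star}_t \in \cD$ be fixed by $\sfF_t$, and hence by $\sfT_t$. Let
$\sigma_1, \ldots, \sigma_T$ be non-negative numbers with
\begin{align}
\|\bx^{\star}_{t+1} - \bx^{\star}_{t}\| \leq \sigma_t \, , \qquad t < T \, .
\label{eq:sigma}
\end{align}
The algorithm has access only to approximations $\hat{\sfT}_t$ of the maps
$\sfT_t$.

\vspace{.1cm}

\begin{assumption}[Evaluation error]
\label{asm:error}
The map $\hat{\sfT}_t$ sends $\cD$ into $\cD$, and
$\|\hat{\sfT}_t(\bx) - \sfT_t(\bx)\| \leq e_{\sfT,t} < \infty$ on $\cD$.
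\end{assumption}

\vspace{.1cm}

From a point $\bx_1 \in \cD$, the \emph{inexact running KM} method generates
\begin{align}
\bx_{t+1} = \hat{\sfF}_t(\bx_t)
:= (1 - \alpha_t) \bx_t + \alpha_t \hat{\sfT}_t(\bx_t) \, ,
\label{eq:algorithm}
\end{align}
and the iterates stay in $\cD$ by convexity.\footnote{This is the indexing
used in the proofs and applications of~\cite{DSB}. The display defining the
algorithm there has $\bx_t = \hat{\sfF}_t(\bx_{t-1})$, which must be read
as~\eqref{eq:algorithm}. Otherwise, the exact maps $\sfT_1 = -\sfI$ and
$\sfT_2 = 0$ on $[-1,1]$, with $\alpha_t = 1/2$, $x_1 = 1$, and $T = 2$, would
turn~\eqref{eq:original} into $17/16 \leq 1$.}

\section{Convergence}
\label{sec:convergence}

This section states the residual bound, under one further hypothesis
from~\cite{DSB}.

\vspace{.1cm}

\begin{assumption}[Bounded range]
\label{asm:bounded}
Both $\|\sfF_t(\bx)\|$ and $\|\hat{\sfF}_t(\bx)\|$ are at most $M_t < \infty$
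on $\cD$.
\end{assumption}

\vspace{.1cm}

Write $M$, $\sigma$, $e_{\sfT}$, and $\alpha$ for the suprema over $t$ of
$M_t$, $\sigma_t$, $e_{\sfT,t}$, and $\alpha_t$.

\vspace{.1cm}

\begin{theorem}
\label{thm:residual}
Let the averaged maps~\eqref{eq:averaged} have fixed points
satisfying~\eqref{eq:sigma}. Under
Assumptions~\ref{asm:error}--\ref{asm:bounded}, for every $\bx_1 \in \cD$ the
iterates~\eqref{eq:algorithm} obey
\begin{align}
\sum_{t = 1}^T \alpha_t(1 - \alpha_t) \|\bx_t - \sfT_t(\bx_t)\|^2
\leq \|\bx_1 - \bx_1^{\star}\|^2 + \sum_{t = 1}^T \rho_t
\label{eq:residual}
\end{align}
where $\rho_t := 4 M_t (\alpha_t e_{\sfT,t} + \sigma_t) + \sigma_t^2$.
Consequently, with $\rho := 4 M (\alpha e_{\sfT} + \sigma) + \sigma^2$,
\begin{align}
\frac{1}{T} \sum_{t = 1}^T \alpha_t(1 - \alpha_t) \|\bx_t - \sfT_t(\bx_t)\|^2
& \leq \frac{\|\bx_1 - \bx^{\star}_1\|^2}{T} + \rho \, ,
\label{eq:residual_2} \\
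\frac{1}{T} \sum_{t = 1}^T \frac{1 - \alpha_t}{\alpha_t}
\|\bx_t - \sfF_t(\bx_t)\|^2
& \leq \frac{\|\bx_1 - \bx^{\star}_1\|^2}{T} + \rho \, .
\label{eq:residual_3}
\end{align}
\end{theorem}

\vspace{.1cm}

\emph{Proof.} Given in Appendix~\ref{sec:proof_theorem}.

\vspace{.1cm}

The three assertions of~\cite[Th.~1]{DSB}
are~\eqref{eq:residual}--\eqref{eq:residual_3} with $\rho_t$ and $\rho$
replaced by
\begin{align*}
r_t = \rho_t + \alpha_t^2 e_{\sfT,t}^2 \, , \qquad
r = \rho + \alpha^2 e_{\sfT}^2 \, ,
\end{align*}
so that theorem follows in full. The proof drops one perfect square, and
keeping it gives the next result.

\vspace{.1cm}

\begin{corollary}
\label{cor:sharp}
If, in addition, $\alpha_t e_{\sfT,t} \leq 2 M_t$ for all $t$,
then~\eqref{eq:residual} holds with $\rho_t - \alpha_t^2 e_{\sfT,t}^2$ in
place of $\rho_t$.
\end{corollary}

\vspace{.1cm}

\emph{Proof.} Given in Appendix~\ref{sec:proof_corollary}.

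\vspace{.1cm}

The extra condition can always be met by lowering $e_{\sfT,t}$, because
$\alpha_t (\hat{\sfT}_t - \sfT_t) = \hat{\sfF}_t - \sfF_t$ has norm at most
$2 M_t$ on $\cD$. Section~\ref{sec:equality} shows that the corollary is
attained.

\vspace{.1cm}

\begin{remark}
Assumption~\ref{asm:bounded} is needed only to ensure
$\|\bx_{t+1} - \bx^{\star}_t\| \leq 2 M_t$. In contrast with~\cite{DSB}, no
a priori bound on the exact step $\sfF_t(\bx_t)$ is used. The proof applies
unchanged in any real inner product space.
\end{remark}

\vspace{.1cm}

\begin{remark}
If $\sfF_t$ is $L_t$-Lipschitz, the triangle inequality applied to the
equation~\eqref{eq:key} of the proof gives
\begin{align*}
\|\bx_{t+1} - \bx^{\star}_{t+1}\|
\leq L_t \|\bx_t - \bx^{\star}_t\| + \alpha_t e_{\sfT,t} + \sigma_t \, .
\end{align*}
This is the recursion that is unrolled in~\cite[Th.~2]{DSB} to treat
contractions; no simplification is claimed for that case.
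\end{remark}

\section{Examples}
\label{sec:examples}

This section specializes the bound to an algorithm considered in~\cite{DSB},
and then exhibits a case of equality. Neither example is used in the proofs.

\subsection{Running forward-backward method with errors}

Suppose that $f_t + h_t$ is to be minimized over a nonempty compact convex set
$\cX_t$. Here $f_t, h_t: \reals^m \rightarrow \reals$ are convex, and
$\nabla f_t$ is $K_t$-Lipschitz with $K_t > 0$. For a step size $\nu$ with
$0 < \nu K_t < 2$, let
\begin{align*}
\sfP_t(\by) := \arg\min_{\bx \in \cX_t}
\Big\{ h_t(\bx) + \frac{1}{2\nu} \|\bx - \by\|^2 \Big\} \, .
\end{align*}
The map $\sfP_t$ is non-expansive, and
$\sfF_t := \sfP_t \circ (\sfI - \nu \nabla f_t)$ is averaged on
$\cD = \reals^m$ with $\alpha_t = 1/(2 - \nu K_t/2)$; its fixed points are the
minimizers~\cite{BC},~\cite[Prop.~2.4]{CY}. A gradient error $\bn_t$ with
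$\|\bn_t\| \leq e_{y,t}$ leads to
$\hat{\sfF}_t(\bx) = \sfP_t(\bx - \nu \nabla f_t(\bx) - \nu \bn_t)$. One may
thus take $\alpha_t e_{\sfT,t} = \nu e_{y,t}$ and
$M_t = \max_{\bx \in \cX_t} \|\bx\|$, and~\eqref{eq:residual} becomes
\begin{align*}
& \sum_{t = 1}^T \Big(1 - \frac{\nu K_t}{2}\Big) \|\bx_t - \sfF_t(\bx_t)\|^2 \\
& \quad \leq \|\bx_1 - \bx^{\star}_1\|^2
+ \sum_{t = 1}^T \big( 4 M_t (\nu e_{y,t} + \sigma_t) + \sigma_t^2 \big) \, .
\end{align*}
The choice $h_t = 0$ covers the projected gradient method.

\subsection{A case of equality}
\label{sec:equality}

Take $\cD = \reals$, $T = 2$, and $\alpha_t = 1/2$, and pick $\mu > 0$,
$s \geq 0$, and $\epsilon \in [0, 2\mu]$. Let $\sfF_1$ be the projection onto
$[-\mu, \mu]$, and put
\begin{align*}
\hat{\sfF}_1 = \max\{\sfF_1 - \epsilon, -\mu\} \, , \qquad
\sfF_2 = \hat{\sfF}_2 \equiv \mu + s \, .
\end{align*}
The maps $\sfT_t = 2 \sfF_t - \sfI$ are continuous and piecewise affine with
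slopes $\pm 1$, hence non-expansive. With $x^{\star}_1 = \mu$ and
$x^{\star}_2 = \mu + s$, the hypotheses hold for $M_1 = \mu$,
$M_2 = \mu + s$, $\alpha_1 e_{\sfT,1} = \epsilon$, $\sigma_1 = s$, and
$e_{\sfT,2} = \sigma_2 = 0$.

Starting at $x_1 = \epsilon - \mu$, the first residual vanishes and
$x_2 = -\mu$, so the left side of~\eqref{eq:residual} is $(2\mu + s)^2$. The
bound of Corollary~\ref{cor:sharp} has the same value:
\begin{align*}
(2\mu - \epsilon)^2 + 4\mu(\epsilon + s) + s^2 - \epsilon^2
= (2\mu + s)^2 \, .
\end{align*}

\appendix

\subsection{Proof of Theorem~\ref{thm:residual}}
\label{sec:proof_theorem}

Set $\bx^{\star}_{T+1} := \bx^{\star}_T$, so that~\eqref{eq:sigma} holds for
$t = T$ as well. Let $\bu_t := \bx_t - \bx^{\star}_t$ be the tracking error,
$\bg_t := \bx_t - \sfT_t(\bx_t)$ the residual, and
\begin{align*}
\bd_t := \alpha_t \big(\hat{\sfT}_t(\bx_t) - \sfT_t(\bx_t)\big)
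- (\bx^{\star}_{t+1} - \bx^{\star}_t)
\end{align*}
the disturbance. Then $\|\bd_t\| \leq \alpha_t e_{\sfT,t} + \sigma_t$, and
\begin{align}
\bu_{t+1} - \bd_t = \bu_t - \alpha_t \bg_t \, ,
\label{eq:key}
\end{align}
since both sides equal $\sfF_t(\bx_t) - \bx^{\star}_t$. Now square each side.

On the right, non-expansiveness gives
$\|\bu_t - \bg_t\| = \|\sfT_t(\bx_t) - \bx^{\star}_t\| \leq \|\bu_t\|$, that
is, $2 \langle \bu_t, \bg_t \rangle \geq \|\bg_t\|^2$. Hence
\begin{align}
\|\bu_t - \alpha_t \bg_t\|^2
\leq \|\bu_t\|^2 - \alpha_t (1 - \alpha_t) \|\bg_t\|^2 \, .
\label{eq:right}
\end{align}

On the left, $\bx_{t+1} = \hat{\sfF}_t(\bx_t)$ and
$\bx^{\star}_t = \sfF_t(\bx^{\star}_t)$ have norm at most $M_t$, so
$\|\bu_{t+1}\| \leq 2 M_t + \sigma_t$. By Cauchy-Schwarz,
\begin{align}
\|\bu_{t+1}\|^2 - \|\bu_{t+1} - \bd_t\|^2
\leq (4 M_t + 2 \sigma_t) \|\bd_t\| - \|\bd_t\|^2 .
\label{eq:left}
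\end{align}
This upper bound equals
$4 M_t \|\bd_t\| + \sigma_t^2 - (\|\bd_t\| - \sigma_t)^2 \leq \rho_t$.

Adding~\eqref{eq:right} and~\eqref{eq:left}, and using~\eqref{eq:key}, gives
\begin{align*}
\alpha_t (1 - \alpha_t) \|\bg_t\|^2
\leq \|\bu_t\|^2 - \|\bu_{t+1}\|^2 + \rho_t \, ,
\end{align*}
which telescopes to~\eqref{eq:residual}. As $\rho_t \leq \rho$, division by
$T$ gives~\eqref{eq:residual_2}. Finally,~\eqref{eq:residual_3} is the same
inequality, because $\bx_t - \sfF_t(\bx_t) = \alpha_t \bg_t$.
\hfill $\blacksquare$

\subsection{Proof of Corollary~\ref{cor:sharp}}
\label{sec:proof_corollary}

The right side of~\eqref{eq:left} increases with $\|\bd_t\|$ on the interval
$[0, 2 M_t + \sigma_t]$, and
$\|\bd_t\| \leq \alpha_t e_{\sfT,t} + \sigma_t \leq 2 M_t + \sigma_t$. It is
therefore at most
\begin{align*}
(\alpha_t e_{\sfT,t} + \sigma_t)(4 M_t + \sigma_t - \alpha_t e_{\sfT,t})
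= \rho_t - \alpha_t^2 e_{\sfT,t}^2 \, ,
\end{align*}
and the sum telescopes as before. \hfill $\blacksquare$

\end{document}
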